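# Worst-Case Rates of Stochastic Approximation for Best Response Dynamics in Integer Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $N$ agents who switch, one at a time and in random order, to best responses in a symmetric matrix game. Roth and Sandholm proved, without rates, that as $N$ grows the sample paths approach solutions of the best response differential inclusion and the stationary distributions concentrate on its Birkhoff center. We determine the worst-case rates for games with integer payoffs. Let $\mathrm{BB}$ be the busy beaver function of program length, and let $\alpha$ be small. In every such game, the expected error over a unit time interval is at most $\alpha$, uniformly in the initial state, for all $N>\mathrm{BB}(C/\alpha)$. We construct a single game in which this threshold cannot be lowered below $\mathrm{BB}(c/\alpha)$. For the largest mean distance of a stationary distribution from the Birkhoff center, the worst-case threshold is $\mathrm{BB}(\Theta(\log\frac1\alpha))$. Both lower bounds hold under every tie-breaking rule.

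## 1. Introduction

A deterministic model of a large population is useful to the extent that finite populations follow it. When the mean dynamic is Lipschitz continuous, the law of large numbers of Kurtz (1970) comes with explicit estimates, and the error over a finite horizon is $O(N^{-1/2})$ (Benaïm and Weibull (2003)).

Exact optimization leads instead to differential inclusions, such as the best response dynamic of Gilboa and Matsui (1991). Roth and Sandholm (2013) proved two limit theorems for this setting. Over finite horizons, sample paths approach the set of solutions. In the long run, stationary distributions concentrate on the Birkhoff center. Both proofs use compactness and give no rate, and the same is true of the extension by Bianchi et al. (2019) to noncompact state spaces. Gast and Gaujal (2012) give explicit finite-horizon bounds under a one-sided Lipschitz condition, but this condition already fails in coordination games.

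One might expect rates to be available for matrix games, where the best response dynamic has finitely many affine pieces. We show that even for one fixed integer matrix there need be no computable rate in either theorem, and we identify the worst case. The population size beyond which the error stays below $\alpha$ is

$$\mathrm{BB}\big(\Theta(1/\alpha)\big)\ \text{ over a finite horizon,}\qquad \mathrm{BB}\big(\Theta(\log(1/\alpha))\big)\ \text{ in the long run.}$$

Each upper bound holds in every integer game, with constants depending on the game, and each lower bound holds in one game. The errors are expected distances, maximized over initial states or stationary distributions. The two arguments of $\mathrm{BB}$ are the numbers of bits needed to specify a Lipschitz path and a state to accuracy $\alpha$.

The finite-horizon lower bound works as follows. A solution of the inclusion can complete any halting computation in bounded time by working at smaller and smaller scales. It can therefore calculate the law of the $N$-agent process, for an enormous $N$, and then do something that the process is unlikely to do. The difficulty is that the theorem of Roth and Sandholm lets a sample path be matched with *any* solution, from any initial state. Closeness of initial states fixes only $O(\log\frac1\alpha)$ bits of the program. We make the dynamic expose its program one bit at a time as it reads it. Every solution that stays within $\alpha$ of the sample path is then forced to run the same program of length $c/\alpha$.

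Several ingredients are known. Asarin and Maler (1998) perform arbitrarily long computations in bounded time with piecewise constant vector fields. Our pair of registers follows Branicky (1995), and our encoding of stacks is that of Siegelmann and Sontag (1995). The upper bounds rest on the fact, due to Collins and Graça (2009), that solution sets of upper semicontinuous inclusions can be effectively approximated from outside. We prove the version we need.

Among earlier negative results, Pour-El and Richards (1979) construct a computable differential equation with no computable solution, using a vector field assembled from infinitely many pieces. In game theory, Andrade et al. (2023) and Hirota (2026) prove noncomputability results for the replicator dynamic over infinite horizons, and Abernethy et al. (2026) show that fictitious play can approach equilibrium at arbitrarily slow polynomial rates. None of these results concerns the error of a finite-population approximation.

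Section 2 contains definitions and Section 3 states the results. Section 4 builds games whose dynamics compute. Section 5 gives the proofs.

## 2. Definitions

### 2.1 The best response dynamic

Let $X$ be the simplex in $\mathbb R^n$, with vertices $e_1,\dots,e_n$, and let $|\cdot|$ be the maximum norm. An *integer game* is a matrix $A\in\mathbb Z^{n\times n}$. Strategy $i$ earns $(Ax)_i$ at state $x\in X$. With $B(x)=\operatorname{argmax}_{y\in X}y'Ax$, the best response dynamic is

$$\dot x\in B(x)-x. \tag{BR}$$

Let $S$ be the set of its absolutely continuous solutions $\mathbf x:\mathbb R_+\to X$. Solutions exist from every state and are $1$-Lipschitz. The set $S$ is closed under time shifts and compact under locally uniform convergence.

A state $x$ is *recurrent* if some solution from $x$ has $x$ as a limit point as $t\to\infty$. The *Birkhoff center* $BC$ is the closure of the set of recurrent states. A probability measure on $X$ is *semi-invariant* if it is the law of $\mathbf x(0)$ under a shift-invariant probability measure on $S$.

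### 2.2 The stochastic process

Let $\mathcal X^N=X\cap\frac1N\mathbb Z^n$. In each period one of $N$ agents is drawn uniformly at random. If she plays $i$ and the state is $x$, she draws her new strategy from a distribution $\sigma^N_i(x)\in B(x)$. We call $\sigma^N$ the *tie-breaking rule*. This defines a Markov chain $\{\mathbf X^N_l\}_{l\ge0}$ on $\mathcal X^N$. Its piecewise affine interpolation, with $\bar{\mathbf X}^N(l/N)=\mathbf X^N_l$, is $1$-Lipschitz. Put

$$\rho(\bar{\mathbf X}^N)=\min_{\mathbf x\in S}\ \max_{0\le t\le1}|\bar{\mathbf X}^N(t)-\mathbf x(t)|.$$

We use the following special case of Theorems 3.1, 3.5 and 3.8 of Roth and Sandholm (2013).

**Theorem 2.1** (Roth and Sandholm). *In every matrix game, as $N\to\infty$:*

*(i) $\rho(\bar{\mathbf X}^N)\to0$ in probability, uniformly in the initial state;*

*(ii) every weak limit point of stationary distributions of the chains $\mathbf X^N$ is semi-invariant.*

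*Moreover, (iii) every semi-invariant measure gives mass one to $BC$.*

We measure the two errors by

$$E_N=\sup\ \mathbb E_x\,\rho(\bar{\mathbf X}^N),\qquad D_N=\sup\int\operatorname{dist}(x,BC)\,d\mu^N(x).$$

The first supremum is over tie-breaking rules and initial states. The second is over tie-breaking rules and stationary distributions $\mu^N$. The accuracy guaranteed by having *at least* $N$ agents is

$$\bar E_N=\sup_{M\ge N}E_M,\qquad \bar D_N=\sup_{M\ge N}D_M.$$

### 2.3 The busy beaver scale

Write $|p|$ for the length of a binary word $p$. Fix an optimal machine $U$ for plain Kolmogorov complexity, viewed as a partial computable map from nonempty binary words to positive integers. Define

$$\mathrm{BB}(l)=\max\{U(p):|p|\le l\},\qquad \beta(N)=\min\{|p|:U(p)\ge N\}.$$

The first function is the program-length version of the function of Radó (1962). The second is its inverse (see Zvonkin and Levin (1970)): $\beta(N)\le l$ if and only if $N\le\mathrm{BB}(l)$. By optimality, every partial computable $\varphi$ with positive integer values has a constant $C$ such that

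$$\beta(\varphi(p))\le|p|+C\quad\text{whenever $\varphi(p)$ is defined.}\tag{1}$$

The function $\beta$ is nondecreasing and unbounded. It grows more slowly than every computable, nondecreasing, unbounded $g:\mathbb N\to\mathbb N$. Indeed, applying (1) to the map that sends $j$, written in binary, to $\min\{M:g(M)>j\}$ gives $\beta(N)\le\log_2g(N)+O(1)$.

## 3. Results

### 3.1 Upper bounds

**Theorem 3.1.** *For every integer game there are constants $c,C>0$ such that for all $N$,*

$$\bar E_N\le\frac{C}{\beta(N)}\qquad\text{and}\qquad\bar D_N\le C\,2^{-c\beta(N)}.$$

Our main results show that only the constants in these bounds can be improved. Call a game *tie-free* if, for every odd $N$, the best response to each state of $\mathcal X^N$ is unique. In such a game the tie-breaking rule plays no role when $N$ is odd.

### 3.2 Finite horizon deterministic approximation

For $x\in X$, let $[x]_N\in\mathcal X^N$ be obtained by rounding the first $n-1$ coordinates down to multiples of $1/N$.

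**Theorem 3.2.** *There are a tie-free integer game and a constant $c>0$ with the following property. For every $N_0$ there are a rational state $x$ and an integer $N_1\ge N_0$ such that, if $N$ is drawn uniformly from the odd integers in $[N_1,2N_1]$ and $\mathbf X^N_0=[x]_N$, then*

$$\mathbb P\left(\rho(\bar{\mathbf X}^N)>\frac c{\beta(N_0)}\right)\ge1-\frac2{\beta(N_0)+2}.$$

*In particular, $\bar E_N\ge c/(3\beta(N))$ for all $N$.*

Thus for large $N_0$ the approximation fails with high probability, for most odd population sizes in an entire range.

*Remark 3.3.* The proof uses only two properties of the chains on $\mathcal X^N$: for odd $N$ their transition probabilities are rational and computable from $N$, and they satisfy the conclusion of Theorem 2.1(i). The same game therefore gives the same lower bound for every approximation scheme with these properties, with $c$ depending on the scheme. For example, it does not help to add mutations with a computable, rational, vanishing probability. ◆

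### 3.3 Stationary distributions

**Theorem 3.4.** *There are a tie-free integer game and a constant $c>0$ such that for every $N_0$, some odd $N\ge N_0$ and some stationary distribution $\mu^N$ satisfy*

$$\int\operatorname{dist}(x,BC)\,d\mu^N(x)\ge c\,2^{-12\beta(N_0)}.$$

*In particular, $\bar D_N\ge c\,2^{-12\beta(N)}$ for all $N$.*

*Remark 3.5.* Fix a sound, computably axiomatized theory that can express these bounds. For every sufficiently large $m$, there is no specific integer $N$ for which the theory proves $\bar E_N\le1/m$ in the game of Theorem 3.2. Otherwise a search through proofs would find such an $N$ from $m$. Then (1) would give $\beta(N)\le\log_2m+C$, contradicting the theorem. The same argument applies to the statement $\bar D_N\le2^{-m}$ in the game of Theorem 3.4. ◆

*Remark 3.6.* The lower bounds concern $\bar E_N$ and $\bar D_N$. We do not claim them for $E_N$ and $D_N$ at every single $N$. The two games are large and specially constructed, and we prove no lower bound for generic games. ◆

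## 4. Games Whose Dynamics Compute

### 4.1 Relay systems

A *form* on $\mathbb R^d$ is a function built from rational linear functions by finitely many maxima and rational linear combinations. A *relay system* consists of forms $h_1,\dots,h_J$ and velocities $v(\sigma)\in\mathbb Q^d$ for $\sigma\in\{\pm1\}^J$. Its solutions are the absolutely continuous solutions of

$$\dot z\in\operatorname{conv}\{v(\sigma):\sigma_jh_j(z)\ge0\text{ for all }j\}.\tag{2}$$

We write $s$ for time in (2) and $t$ for time in (BR).

**Proposition 4.1.** *For every relay system there are a tie-free integer game, rational linear maps $\pi:\mathbb R^n\to\mathbb R^d$ and $\delta:\mathbb R^n\to\mathbb R$, and $\varepsilon\in(0,\frac18]$ with the following properties.*

*(i) The image of $X$ under $(\pi,\delta)$ contains $[-1,1]^{d+1}$, and $|\pi x|\le\max\{1,\max_\sigma|v(\sigma)|\}$ on $X$.*

*(ii) Let $\mathbf x\in S$. For $s\ge|\delta\mathbf x(0)|$ we have $\delta\mathbf x(\log(1+s))=0$, and on this interval*

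$$z(s)=(1+s)\,\pi\mathbf x(\log(1+s))\tag{3}$$

*solves (2).*

*(iii) If $i$ is a best response to $x$, then $|\delta e_i|=1$, and $\pi e_i=v(\sigma)$ for some $\sigma$ such that $\sigma_j(h_j(\pi x)+\varepsilon\delta x)\ge0$ for every linear $h_j$.*

### 4.2 Two stack machines

A *stack machine* has finitely many states and finitely many stacks of binary symbols. One stack is the input stack and the others are work stacks. A step examines the state and the top symbol, or emptiness, of each stack. It then enters a new state and applies to each stack one of the operations keep, push, pop or clear. Two work stacks suffice to simulate a Turing machine.

We label each state with a *gear* $\lambda\in\{1,\frac12\}$ and a *pen position*, up or down. A step has the labels of the state it enters.

Let $\varphi_0,\varphi_1,\dots$ be a standard enumeration of the partial computable maps from binary words to nonnegative integers. For a word $w=1^b0p$, we always write

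$$k=|w|,\qquad m=k+1,\qquad I=2k+4.$$

Set $\psi(w)=\varphi_b(w)$ if this value exists and lies in $\{0,\dots,k\}$. Otherwise $\psi(w)$ is undefined.

Our machines start in a state of gear $1$, with empty work stacks and with $\hat w=1w_11w_2\cdots1w_k0$ on the input stack, first letter on top. They work in three stages.

1. *Reading* takes $I$ steps, with the pen up. Each of the first two steps clears the work stacks and keeps the input. The next $2k+1$ steps pop $\hat w$ and copy $w$ to a work stack. The last step clears the input stack.
2. *Computing* is done in gear $\frac12$, with the pen up, and is padded to take at least $m$ steps. If $j=\psi(w)$ is defined, this stage ends with $1^j0^{k-j}$ on one work stack and with another work stack empty.
3. *Drawing* is done in gear $1$ and never ends. The machine moves the word to the empty stack, one symbol per step, spends one step exchanging the roles of the two stacks, and repeats. The pen is down exactly when a $1$ is moved, and so in $j$ steps of each successive block of $m$ steps.

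The machine $\mathcal M_1$ reads in gear $1$, and the machine $\mathcal M_2$ reads in gear $\frac12$. The clearing steps do nothing on exact inputs. Their purpose is to remove errors.

Encode a stack $a_1a_2\cdots a_l$ by $\langle a_1\cdots a_l\rangle=\sum_i(2a_i+1)4^{-i}$. This number lies in $\{0\}$, $[\frac14,\frac12]$ or $[\frac34,1]$ according as the stack is empty or has top symbol $0$ or $1$. Encode the states by distinct vectors with entries $\pm1$. One entry, the *gear coordinate*, is $+1$ exactly for gear $1$. Another, the *pen coordinate*, is $+1$ exactly when the pen is down. A configuration is then a vector $\xi$ with $|\xi|\le1$.

A *box* is the closed $\frac1{16}$-neighborhood of the product of a state vector with one of the three sets above for each stack. The boxes are disjoint. On each box, a step is given by an affine map $f$ with $|f|\le2$. This map is constant in the state coordinates, and it acts on each stack coordinate separately by

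$$a\mapsto a,\quad\tfrac{a+1}4,\quad\tfrac{a+3}4,\quad4a-1,\quad4a-3,\quad\text{or}\quad0.$$

There is a vector of forms $F$ such that

$$F(u,u\xi)=\lambda u\,(1,f(\xi))\quad\text{for $u>0$ and $\xi$ in a box,}\tag{4}$$

where $\lambda$ is the gear of the step. To see this, let $g_\Gamma$ be one coordinate of $\lambda(1,f)$ on the box $\Gamma$, extended affinely. For a large integer $L$, the function $\max_\Gamma\big(g_\Gamma(\xi)-L\operatorname{dist}(\xi,\Gamma)\big)$ agrees with each $g_\Gamma$ on $\Gamma$. Each distance is a maximum of rational affine functions. Replacing constant terms by multiples of $u$ gives the required form.

### 4.3 Running a machine

The *simulator* of a machine is a relay system with state $W=(\chi,R,R',o)$. Here $\chi\in\mathbb R^2$ is a clock, $R$ and $R'$ are registers in the domain of $F$, and $o\in\mathbb R$ is the output. Velocities not shown in the table are zero.

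| Signs of $\chi$ | $\dot\chi$ | Other velocities |
|---|---|---|
| $(+,+)$ | $(-1,1)$ | $\dot R'_i=-8\operatorname{sgn}(R'_i-F_i(R))$ |
| $(-,+)$ | $(-1,-1)$ | $\dot R_i=-8\operatorname{sgn}(R_i-R'_i)$ |
| $(-,-)$ | $(1,-1)$ | $\dot o=1$ if the pen coordinate of $R$ is positive |
| $(+,-)$ | $(1,1)$ if the gear coordinate of $R$ is positive, $(\frac12,1)$ if it is negative | none |

We say that $W$ is *ready at scale $r$ with content $\xi$* if $\xi$ lies in a box and

$$\chi=(r,0),\qquad R=u(1,\xi)\text{ for some }0<u\le2r,\qquad|R'|\le4r.$$

Given $w$, let $\xi_i$ be the machine's configuration after $i$ steps, for $0\le i\le I$, and put

$$\zeta_i=\big((\tfrac12,-\tfrac12),\,(1,\xi_i),\,(1,\xi_i),\,0\big).$$

Let $\zeta(a)$ be $\zeta_0$ with the input coordinate $\langle\hat w\rangle$ replaced by $a$ in both registers. The map $\zeta(\cdot)$ is affine and does not depend on $w$.

The following lemmas apply to every solution of the simulator, for as long as that solution is defined.

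**Lemma 4.2.** *Suppose that $\psi(w)=j$, and that at time $s_0$ a solution is ready at scale $r'$ with content $\xi_I$. Then*

$$\Big|o(s')-o(s)-\frac{j}{4m}(s'-s)\Big|\le r'\quad\text{for }s'\ge s\ge s_0+8r'.$$

*If $j=0$, then $o$ is constant after $s_0$.*

**Lemma 4.3.** *Consider the simulator of $\mathcal M_1$, and let $r>0$.*

*(i) If $W(0)=r\zeta_0$, then $W(4ri)=r\zeta_i$ for $0\le i\le I$.*

*(ii) Let $W$ be a solution on $[4r,\infty)$ with $|W(4ri)-r\zeta_i|\le r/40$ for $1\le i\le I$. Then at some time $s_0\le4rI+r$ it is ready at a scale $r'\le2r$ with content exactly $\xi_I$.*

**Lemma 4.4.** *Consider the simulator of $\mathcal M_2$. Let $W(0)=r\zeta(a)$, where $r>0$ and $|a-\langle\hat w\rangle|\le4^{-2k-3}$. If $\psi(w)=0$, then $o\equiv0$. If $\psi(w)=k$, then $o(s)\ge\frac34r$ for $s\ge16r$.*

Lemma 4.3(ii) is what makes the finite-horizon bound sharp. The tolerance is a fixed fraction of $r$, however long the program is, and reading takes time $O(rk)$.

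## 5. Proofs

### 5.1 Proof of Theorem 3.1

A *test* specifies an integer $L\ge1$, finitely many rational times in $[0,L]$, and a finite union of products of closed rational intervals. A path *passes* the test if the vector of its values at these times lies in that union. The test is *impossible* if no solution of (BR) passes it.

**Lemma 5.1.** *For each integer game there is an algorithm that halts on a test exactly when the test is impossible. It then returns an integer $K$ such that $\mathbb P(\bar{\mathbf X}^N\text{ passes})\le K/N$ for every $N$, tie-breaking rule and initial state.*

*Proof.* Let $\|A\|$ be the largest absolute row sum of $A$. Call $x_0,\dots,x_{qL}\in X$ a *$q$-chain* if there are $y_j\in X$ with

$$\Big|x_{j+1}-x_j-\frac{y_j-x_j}q\Big|\le\frac4{q^2},\qquad y_j'Ax_j\ge\max_i(Ax_j)_i-\frac{4\|A\|}q.\tag{5}$$

Identify a chain with the polygonal path that visits $x_j$ at time $j/q$. The algorithm runs through the multiples $q$ of a common denominator of the test times. For each, it decides whether some $q$-chain passes, which is possible by the theorem of Tarski (1951) that the first-order theory of the reals is decidable. If no $q$-chain passes, it returns $K=nLq^4$.

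If $\mathbf x\in S$, the points $\mathbf x(j/q)$ form a $q$-chain, with $y_j$ the average of $\dot{\mathbf x}+\mathbf x$ over $[j/q,(j+1)/q]$. So the algorithm halts only on impossible tests.

Conversely, suppose that it never halts. The passing chains are $5$-Lipschitz. Along a subsequence they converge uniformly to a path $\mathbf x$, and the step functions with values $y_j$ converge weakly in $L^2$ to an $X$-valued function $\mathbf y$. By (5),

$$\dot{\mathbf x}=\mathbf y-\mathbf x\qquad\text{and}\qquad\int_0^L\Big(\max_i(A\mathbf x)_i-\mathbf y'A\mathbf x\Big)\,dt\le0.$$

The integrand is nonnegative, so $\mathbf y(t)\in B(\mathbf x(t))$ almost everywhere. Thus $\mathbf x$ extends to an element of $S$. It passes the test because passing is a closed condition.

It remains to prove the probability bound, which is trivial when $N<q$. Let $N\ge q$, and let $i_l$ and $j_l$ be the revising agent's old and new strategies in period $l$. On $(l/N,(l+1)/N)$ the derivative of $\bar{\mathbf X}^N$ is

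$$(e_{j_l}-\mathbf X^N_l)+(\mathbf X^N_l-e_{i_l}).$$

The partial sums of $(\mathbf X^N_l-e_{i_l})/N$ form a martingale with increments bounded by $1/N$. By Kolmogorov's inequality in each coordinate, they stay within $q^{-2}$ of zero for $LN$ periods, except with probability at most $nLq^4/N$.

Suppose that they do so. Take $x_j=\bar{\mathbf X}^N(j/q)$, and let $y_j$ be the time average of the vertices $e_{j_l}$ over $[j/q,(j+1)/q]$. The states $\mathbf X^N_l$ used on that interval are within $2/q$ of $x_j$, so (5) holds. Hence $\bar{\mathbf X}^N$ agrees with a $q$-chain at the test times, and it does not pass. ■

*The bound on $\bar E_N$.* Fix an integer $m\ge1$. Round the values of a $1$-Lipschitz path in $X$ at times $0,\frac1m,\dots,1$ down to $\frac1m\mathbb Z^n$. This gives points $g_0,\dots,g_m\in[0,1]^n\cap\frac1m\mathbb Z^n$ with $|g_{j+1}-g_j|\le\frac1m$. There are at most $(m+1)^n3^{nm}\le6^{nm}$ such sequences. To each we attach the test

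$$|\mathbf x(j/m)-g_j|\le\tfrac1m\quad\text{for }0\le j\le m.$$

Every sample path passes one of these tests. Two $1$-Lipschitz paths that pass the same test are within $3/m$ of each other on $[0,1]$.

Suppose that we are given $m$ and the number of these tests that are impossible. Run the algorithm of Lemma 5.1 on all the tests in parallel until that many runs have halted, and return $N^*=m(1+\sum K)$. For $N\ge N^*$, the sample path passes an impossible test with probability at most $1/m$. Since $\rho\le1$, it follows that $E_N\le4/m$.

The input to this procedure has $O(m)$ bits, so (1) gives $\beta(N^*)\le C_1m$ with $C_1$ independent of $m$. Thus $\beta(N)>C_1m$ implies $N>N^*$, and hence $\bar E_N\le4/m$. Taking the largest such $m$ proves the first bound. If there is no such $m$, we use $\bar E_N\le1$.

*The bound on $\bar D_N$.* Fix $m\ge2$, and divide $[0,1]^n$ into $m^n$ closed cubes of side $1/m$. For a cube $\Gamma$ and an integer $L$, consider the test that at least $m^{-n-1}L$ of the points $\mathbf x(0),\dots,\mathbf x(L-1)$ lie in $\Gamma$. Call $\Gamma$ *rare* if this test is impossible for some $L$.

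We claim that every cube that is not rare meets $BC$. Suppose not, and choose $a\in(0,1)$ such that the closed $a$-neighborhood $\Gamma'$ of $\Gamma$ misses $BC$. For each $L$, some $\mathbf x_L\in S$ passes the test. Being $1$-Lipschitz, it spends time at least $am^{-n-1}L$ in $\Gamma'$ during $[0,L]$. Let $\nu_L$ be the law of $\mathbf x_L(t+\cdot)$ for $t$ uniform on $[0,L]$. Any weak limit point of $\{\nu_L\}$ is a shift-invariant measure on $S$ whose time-zero marginal gives $\Gamma'$ positive mass. This contradicts Theorem 2.1(iii).

If $\Gamma$ is rare, Lemma 5.1 applied to the stationary chain gives

$$\mu^N(\Gamma)=\frac1L\,\mathbb E\,\#\{0\le j<L:\bar{\mathbf X}^N(j)\in\Gamma\}\le m^{-n-1}+\frac{K_\Gamma}N.$$

Therefore $D_N\le3/m$ for $N\ge N^*=m(1+\sum_{\Gamma\text{ rare}}K_\Gamma)$.

Given $m$ and the number of rare cubes, we can compute such an $N^*$ by running the algorithm on all pairs $(\Gamma,L)$ in parallel. This input has $O(\log m)$ bits. So $\beta(N)>C_2\log_2m$ implies $\bar D_N\le3/m$, which proves the second bound. ■

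### 5.2 Proof of Proposition 4.1

For a list $\ell_1,\dots,\ell_M$ of distinct rational linear functions and $\tau\in\{\pm1\}^M$, let $C_\tau=\{z:\tau_i\ell_i(z)\ge0\text{ for all }i\}$. For every form there is a list such that the form agrees with a rational linear function on each $C_\tau$. This follows by induction: for a linear combination we merge the lists, and for a maximum we also append the differences of the linear pieces.

Take one list that works for all the $h_j$, and append all their linear pieces, including those $h_j$ that are themselves linear. We can then choose signs $\sigma_j(\tau)$ with $\sigma_j(\tau)h_j\ge0$ on $C_\tau$. When $h_j=\ell_i$, we choose $\sigma_j(\tau)=\tau_i$.

The game has two kinds of strategies. The *active* strategies are the pairs $(\tau_0,\tau)\in\{\pm1\}^{1+M}$, and $(\pi,\delta)$ maps the corresponding vertex to $(v(\sigma(\tau)),\tau_0)$. There is also one *passive* strategy for each point of $\{\pm1\}^{d+1}$, and $(\pi,\delta)$ maps its vertex to that point. This defines $\pi$ and $\delta$ and proves (i).

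Choose an integer $\varepsilon^{-1}\ge8$ such that all the numbers $\varepsilon^{-1}\ell_i(\pi e_j)$ are even integers. Passive strategies earn $-1$. The active strategy $(\tau_0,\tau)$ earns

$$-\tau_0\,\delta x+\sum_{i=1}^M\tau_i\big(\varepsilon^{-1}\ell_i(\pi x)+\delta x\big).$$

These payoffs come from an integer matrix. The best active payoff is nonnegative, so the best responses are exactly the active strategies with

$$\tau_0\,\delta x\le0\quad\text{and}\quad\tau_i\big(\ell_i(\pi x)+\varepsilon\delta x\big)\ge0\ \text{ for all }i.\tag{6}$$

This proves (iii). For $x\in\mathcal X^N$, the integers $N\delta x$ and $N(\varepsilon^{-1}\ell_i(\pi x)+\delta x)$ all have the parity of $N$. When $N$ is odd they are nonzero, so the game is tie-free.

Finally, let $\mathbf x\in S$. The derivative of $(1+s)\mathbf x(\log(1+s))$ lies in $B(\mathbf x(\log(1+s)))$ almost everywhere. By (6), the function $\Delta(s)=(1+s)\,\delta\mathbf x(\log(1+s))$ satisfies $\dot\Delta=-\operatorname{sgn}\Delta$ almost everywhere on $\{\Delta\ne0\}$. Hence $\Delta(s)=0$ for $s\ge|\delta\mathbf x(0)|$. From then on, (6) says that every best response $(\tau_0,\tau)$ has $z(s)\in C_\tau$. So $\dot z$ is a convex combination of velocities permitted in (2). This proves (ii). ■

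### 5.3 Proofs of Lemmas 4.2–4.4

We first describe one turn of the clock. Suppose that at time $0$ a solution is ready at scale $r$ with content $\xi$, and let $\lambda$ be the gear of the next step.

On each of the four half-axes of the $\chi$-plane, all permitted velocities have normal components of the same strict sign. So $\chi$ crosses each half-axis without delay. By the table, it spends time $r$ in each quadrant and reaches $(\lambda r,0)$ at time $4r$, provided that $R$ holds the new gear in the fourth quadrant.

In the first quadrant $R$ is fixed, and each $|R'_i-F_i(R)|$ falls at rate $8$ until it is zero, where it stays. By (4) it starts at no more than $8r$, so $R'=\lambda u(1,f(\xi))$ at time $r$. In the second quadrant $R'$ is fixed, and $R$ reaches it for the same reason. Thus

$$R=R'=\lambda u\,(1,f(\xi))\quad\text{throughout }[2r,4r].\tag{7}$$

In particular, the pen and the gear are read correctly. During the turn, $o$ rises by $r$ if the step has the pen down, and is constant otherwise. If $f(\xi)$ lies in a box, then at time $4r$ the solution is ready at scale $\lambda r$ with content $f(\xi)$.

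*Proof of Lemma 4.2.* The content $\xi_I$ is an exact configuration, so the solution follows the machine step by step. The scale halves at each computing step. Computing therefore takes time less than $8r'$ and ends at a scale $r''\le2^{-m}r'$.

Each block of $m$ drawing steps lasts $4mr''$. Over a block, the nondecreasing functions $o(s)$ and $js/(4m)$ both rise by $jr''$. So during drawing their difference stays within $jr''\le m2^{-m}r'\le r'/2$ of a constant. This gives the inequality. If $j=0$, the pen is never down. ■

*Proof of Lemma 4.3.* (i) At time $r/2$ the solution is ready at scale $r$ with content $\xi_0$. Reading steps have gear $1$ and the pen up, so the claim follows from (7).

(ii) At time $4ri$, write $R=u(1,\tilde\xi_i)$. Then $|u-r|\le r/40$ and $|u\tilde\xi_i-r\xi_i|\le r/40$. Since $|\xi_i|\le1$,

$$|\tilde\xi_i-\xi_i|\le\frac{2/40}{39/40}<\frac1{16}.$$

So $\tilde\xi_i$ lies in the same box as $\xi_i$, and the gear coordinate is positive. The clock is within $r/40$ of $(r/2,-r/2)$ and moves with velocity $(1,1)$. After a time in $[0.475r,\,0.525r]$, the solution is ready with content $\tilde\xi_i$ at a scale in $[0.95r,\,1.05r]$.

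For $i<I$, the last quarter of the ensuing turn begins by time $4ri+3.675r$ and ends no earlier than $4ri+4.275r$. It therefore contains the time $4r(i+1)$, and (7) gives $\tilde\xi_{i+1}=f(\tilde\xi_i)$.

Thus the sequences $\tilde\xi_i$ and $\xi_i$, for $1\le i\le I$, are updated by the same affine maps. Step $2$ sets the state and clears the work stacks. Since the maps act on each stack separately, those coordinates of the two sequences agree for all $i\ge2$. Step $I$ clears the input stack. Hence $\tilde\xi_I=\xi_I$, and the first paragraph, with $i=I$, completes the proof. ■

*Proof of Lemma 4.4.* At time $r/2$ the solution is ready at scale $r$. During reading, its content differs from the machine's configuration only in the input coordinate. Each of the $2k+1$ pops multiplies this difference by $4$, so the difference never exceeds $\frac1{16}$ and the two lie in the same boxes. Step $I$ removes the difference.

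By time $8.5r$, therefore, the solution has been ready with content $\xi_I$ and $o=0$, at scale $2^{-I}r\le r/64$. If $\psi(w)=0$, Lemma 4.2 gives $o\equiv0$. If $\psi(w)=k$, then since $k/(4m)\ge\frac18$ and $o(9r)\ge0$, it gives

$$o(s)\ge\frac{s-9r}8-\frac r{64}\ge\frac34r\quad\text{for }s\ge16r.\quad■$$

### 5.4 Proof of Theorem 3.2

Apply Proposition 4.1 to the simulator of $\mathcal M_1$. This fixes the game. Let $\Lambda\ge1$ be an integer that bounds the operator norms of $\pi$ and $\delta$. For a word $w=1^b0p$, put

$$r=\frac1{128m},\qquad\alpha=\frac r{320\Lambda}.$$

By Proposition 4.1(i) and linear programming, we can compute a rational state $x_w$ with $\pi x_w=r\zeta_0$ and $\delta x_w=0$. For odd $N$, start the chain at $[x_w]_N$ and set

$$W^N(s)=(1+s)\,\pi\mathbf X^N_{\lfloor N\log(1+s)\rfloor}.$$

Let $o^N$ be the output coordinate of $W^N$, and define the events

$$G=\Big\{|\delta\mathbf X^N_0|\le r,\ \text{ and }\ |W^N(4ri)-r\zeta_i|\le\frac r{80}\text{ for }1\le i\le I\Big\},$$

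$$H_j=\Big\{\Big|o^N(1)-o^N(\tfrac12)-\frac j{8m}\Big|<\frac1{16m}\Big\},\qquad 0\le j\le k.$$

The $m$ events $H_j$ are disjoint. Since $m\ge2$, we also have

$$4rI+17r=(8m+25)r<\tfrac12.\tag{8}$$

Write $\mathbb P_{N_1}$ for probability when $N$ is uniform on the odd integers in $[N_1,2N_1]$. The probabilities of $G$ and $H_j$ under $\mathbb P_{N_1}$ are rational numbers computable from $w$ and $N_1$. Indeed, the game is tie-free, so the chains have explicit rational transition matrices. Also $\log(1+s)$ is irrational for rational $s>0$, so the integer parts above are computable.

**Step 1: an algorithm.** Define a partial computable function $\varphi$ as follows. On input $w=1^b0p$:

1. Compute $U(p)$.
2. Find the least integer $N_1\ge\max\{U(p),1/\alpha\}$ with $\mathbb P_{N_1}(G)\ge1-1/m$.
3. Return the least $j$ with $\mathbb P_{N_1}(H_j)\le1/m$.

The search in the second instruction ends. By Theorem 2.1(i) and the compactness of $S$, the distance on $[0,1]$ from $\bar{\mathbf X}^N$ to the set of solutions starting at $x_w$ tends to zero in probability. By Proposition 4.1(ii) and Lemma 4.3(i), the transform (3) of each of those solutions equals $r\zeta_i$ at time $4ri$. By (8), these times correspond to $t\le1$. So the probability of $G$ tends to one as $N\to\infty$.

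The third instruction succeeds because the $H_j$ are disjoint. Hence $\varphi(w)$ is defined whenever $U(p)$ is.

**Step 2: the input.** The game was fixed before $\varphi$ was defined, so we may now fix $b$ with $\varphi_b=\varphi$. Given $N_0$, choose $p$ with $|p|=\beta(N_0)$ and $U(p)\ge N_0$, and let $w=1^b0p$. Let $N_1$ and $j$ be the numbers that the algorithm finds on this input. Then

$$\psi(w)=\varphi_b(w)=j,\qquad N_1\ge N_0,\qquad m=\beta(N_0)+b+2.$$

**Step 3: no solution is close.** Suppose that $G$ occurs and that some $\mathbf x\in S$ is within $\alpha$ of $\bar{\mathbf X}^N$ on $[0,1]$. Let $W$ be its transform (3). Since $\mathbf x$ is $1$-Lipschitz and $1/N\le\alpha$,

$$|W(s)-W^N(s)|\le2\Lambda\Big(\alpha+\frac1N\Big)\le\frac r{80}\quad\text{for }0\le s\le1.\tag{9}$$

Moreover, $|\delta\mathbf x(0)|\le r+\Lambda\alpha\le4r$, so $W$ is a solution of the simulator on $[4r,\infty)$. By (9) and $G$, Lemma 4.3(ii) applies. Lemma 4.2 and (8) then give

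$$\Big|o(1)-o(\tfrac12)-\frac j{8m}\Big|\le2r.$$

Since $2r+r/40<8r=1/(16m)$, inequality (9) shows that $H_j$ occurs. Consequently,

$$\mathbb P_{N_1}\big(\rho(\bar{\mathbf X}^N)\le\alpha\big)\le\mathbb P_{N_1}(G^c)+\mathbb P_{N_1}(H_j)\le\frac2m\le\frac2{\beta(N_0)+2}.$$

Finally, $m\le(b+3)\beta(N_0)$, so $\alpha\ge c/\beta(N_0)$ with $c^{-1}=40960\Lambda(b+3)$. This proves the probability bound. That bound is at least $\frac13$, which gives the bound on $\bar E_{N_0}$. ■

### 5.5 Proof of Theorem 3.4

We can no longer supply a program through the initial state. Instead we add two slow clocks with incommensurable periods. The first restarts the simulator periodically, and the phase of the second supplies its input.

**Step 1: the game.** Add coordinates $P,Q\in\mathbb R^2$ to the simulator of $\mathcal M_2$. In the first quadrant of its own plane, $P$ has velocity $(-1,2)$ and $Q$ has velocity $(-\frac12,\frac32)$. The velocities in the other quadrants are obtained by rotation through right angles.

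Write $\|\cdot\|$ for the $\ell^1$ norm on $\mathbb R^2$. In each quadrant, the inner product of the sign vector with the velocity is $1$, and the half-axes are crossed transversally. So away from the origin, $\|P\|$ and $\|Q\|$ grow at rate $1$. In crossing a quadrant, $\|P\|$ doubles and $\|Q\|$ triples.

When $P_2<0$, let $W$ follow the simulator. When $P_2>0$, let

$$\dot W_i=-8\operatorname{sgn}(W_i-T_i),\quad\text{where}\quad T=\tfrac1{16}\Big(\|P\|\,\zeta(0)+|Q_1|\,\big(\zeta(1)-\zeta(0)\big)\Big).$$

This is a relay system, and Proposition 4.1 turns it into our game. We write $P(x)$, $Q(x)$ and $o(x)$ for the corresponding components of $\pi x$, and let $\Lambda$ bound the operator norm of $\pi$.

By Proposition 4.1(ii), every recurrent state has $\delta x=0$. If $\delta\mathbf x(0)=0$ and $P(\mathbf x(0))\ne0$, then

$$e^t\|P(\mathbf x(t))\|=\|P(\mathbf x(0))\|+e^t-1,$$

so $\|P(\mathbf x(t))\|\to1$. The same holds for $Q$. Hence

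$$\delta x=0\quad\text{and}\quad\|P(x)\|,\|Q(x)\|\in\{0,1\}\qquad\text{for all }x\in BC.\tag{10}$$

Let $\mathbb T=\{(P,Q):\|P\|=\|Q\|=1\}$. Let $X_{\mathbb T}$ be the set of states with $\delta x=0$ and $(P,Q)(x)\in\mathbb T$. Solutions that start in $X_{\mathbb T}$ stay there. Along them, $P$ and $Q$ circle periodically, with periods $4\log2$ and $4\log3$ and with speeds bounded above and away from zero.

The resulting flow on $\mathbb T$ is therefore conjugate, by a bi-Lipschitz map, to an irrational linear flow on a torus. It has a unique invariant probability measure $\eta$. There is a rational $\kappa'>0$ such that every open ball of radius $\gamma\le1$ centered on $\mathbb T$ has $\eta$-measure at least $\kappa'\gamma^2$.

**Step 2: stationary distributions charge the whole torus.**

**Lemma 5.2.** *Let $\mu$ be a weak limit of stationary distributions $\mu^N$ along odd $N\to\infty$. The law of $(P,Q)$ under $\mu$ is at least $\eta/2$.*

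*Proof.* Put $V(x)=|P_1(x)+\varepsilon\delta x|+|P_2(x)+\varepsilon\delta x|$. Fix $x\in\mathcal X^N$ with best response $i$. Let $\sigma_1,\sigma_2$ be the signs that Proposition 4.1(iii) assigns to the forms $P_1,P_2$. The linear function $\ell=\sigma_1(P_1+\varepsilon\delta)+\sigma_2(P_2+\varepsilon\delta)$ satisfies

$$\ell\le V,\qquad\ell(x)=V(x),\qquad\ell(e_i)\ge1-2\varepsilon\ge\tfrac34.$$

Therefore

$$\mathbb E_xV(\mathbf X^N_1)\ge\ell\Big(x+\frac{e_i-x}N\Big)\ge V(x)+\frac1N\Big(\frac34-V(x)\Big).$$

Integrating against $\mu^N$ gives $\int V\,d\mu^N\ge\frac34$, and so $\int V\,d\mu\ge\frac34$. By Theorem 2.1 and (10), $\mu(\|P\|=1)\ge\frac34$. The same argument applies to $Q$, so $\mu(X_{\mathbb T})\ge\frac12$.

Let $\mu'$ be the image under $(P,Q)$ of the restriction of $\mu$ to $X_{\mathbb T}$. Since $\mu$ is semi-invariant and solutions do not leave $X_{\mathbb T}$, flowing a Borel subset of $\mathbb T$ forward cannot decrease its $\mu'$-measure. Applying this also to the complement shows that $\mu'$ is invariant. Hence $\mu'=\mu(X_{\mathbb T})\,\eta$. ■

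**Step 3: the Birkhoff center records $\psi$.** Let $O_w$ be the set of points of $\mathbb T$ reached by flowing, for a time in $(\log2,\log3)$, from a point $((-1,0),Q)\in\mathbb T$ with

$$\big||Q_1|-\langle\hat w\rangle\big|<4^{-2k-3}.$$

This set is open in $\mathbb T$.

**Lemma 5.3.** *Let $x\in BC$ and $(P,Q)(x)\in O_w$. If $\psi(w)=0$, then $o(x)=0$. If $\psi(w)=k$, then $o(x)\ge\frac1{64}$.*

*Proof.* Let $\mathbf x$ be a solution in $X_{\mathbb T}$, and let $t_0\ge\log4$ satisfy $P(\mathbf x(t_0))=(-1,0)$. Put $\theta=e^{t_0}$, and pass to the variables (3).

While $1+s$ runs through $(\theta/4,\theta)$, we have $P_2>0$. At the start of this interval, $|W|\le2\theta$ by Proposition 4.1(i), and $|T|\le\theta/4$. Also $|\dot T|\le(1+\frac32)/16<1$. So each $|W_i-T_i|$ starts at no more than $9\theta/4$ and falls at rate at least $7$ whenever it is positive. The interval has length $3\theta/4$, so at its end

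$$W=T=r\zeta(a),\quad\text{where }r=\theta/16\text{ and }a=|Q_1(\mathbf x(t_0))|.$$

While $1+s$ runs through $(\theta,4\theta)$, we have $P_2<0$, and $W$ follows the simulator. Suppose that $t\in(\log2,\log3)$ and $(P,Q)(\mathbf x(t_0+t))\in O_w$. Then $a$ satisfies the hypothesis of Lemma 4.4, and the simulator has run for time $\theta(e^t-1)\ge16r$. We undo (3) by dividing by $e^{t_0+t}\le3\theta$. This gives $o(\mathbf x(t_0+t))=0$ if $\psi(w)=0$, and $o(\mathbf x(t_0+t))\ge\frac1{64}$ if $\psi(w)=k$.

So the conclusion holds along every solution in $X_{\mathbb T}$ at all sufficiently late visits to $O_w$. Since $O_w$ is open in $\mathbb T$ and the conclusion is a closed condition, it holds at every recurrent state with $(P,Q)\in O_w$. By (10), any $x$ as in the lemma is a limit of such states. ■

**Step 4: the algorithm.** Let $y_w\in\mathbb T$ be obtained by flowing $\big((-1,0),(\langle\hat w\rangle,1-\langle\hat w\rangle)\big)$ for time $\log\frac52$. This point is rational and computable from $w$. Indeed, in the variables (3) the motion is piecewise linear with rational data, lasts for time $\frac32$, and is then divided by $\frac52$.

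By the bi-Lipschitz conjugacy, there is a rational $\kappa\in(0,\frac1{128}]$, independent of $w$, such that with

$$\gamma=\kappa\,16^{-k},$$

every point of $\mathbb T$ within $2\gamma$ of $y_w$ lies in $O_w$. Define

$$Y=\{x\in X:|(P,Q)(x)-y_w|<\gamma\},\qquad Y_0=Y\cap\{o\le\tfrac1{128}\},\qquad Y_1=Y\setminus Y_0.$$

For each odd $N$, compute a rational stationary distribution $\mu^N$ by linear programming. Since $Y$ is open in $X$, Lemma 5.2 gives $\liminf_N\mu^N(Y)\ge\kappa'\gamma^2/2$. So the following algorithm $\varphi$ halts on $w=1^b0p$ whenever $U(p)$ is defined.

1. Compute $U(p)$.
2. Find the least odd $N\ge U(p)$ with $\mu^N(Y)\ge\kappa'\gamma^2/4$.
3. Return $k$ if $\mu^N(Y_0)\ge\mu^N(Y_1)$, and return $0$ otherwise.

Fix $b$ with $\varphi_b=\varphi$. Given $N_0$, choose $p$ with $|p|=\beta(N_0)$ and $U(p)\ge N_0$, and let $w=1^b0p$. Then $\psi(w)=\varphi(w)$. Let $N\ge N_0$ be the number that the algorithm finds. Put $Y_*=Y_0$ if $\psi(w)=k$, and $Y_*=Y_1$ if $\psi(w)=0$. In both cases $\mu^N(Y_*)\ge\kappa'\gamma^2/8$.

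Suppose that $x\in Y_*$ and $x'\in BC$ satisfy $|\pi x-\pi x'|<\gamma$. Then $(P,Q)(x')$ is within $2\gamma$ of $y_w$. By (10) it lies in $\mathbb T$, and hence in $O_w$. Lemma 5.3 and the choice of $Y_*$ now give $|o(x)-o(x')|\ge\frac1{128}\ge\gamma$, a contradiction.

Every state in $Y_*$ is therefore at distance at least $\gamma/\Lambda$ from $BC$, and

$$\int\operatorname{dist}(x,BC)\,d\mu^N(x)\ge\frac{\kappa'\gamma^3}{8\Lambda}=\frac{\kappa'\kappa^3}{8\Lambda}\,2^{-12k}.$$

Since $k=\beta(N_0)+b+1$, the theorem follows. ■
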